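# Convex Surrogates for Manifold-Valued Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex surrogates replace a hard prediction problem with a convex problem over $\mathbb R^k$, followed by a decoding step. For finite label sets, the dimension $k$ needed for consistency is well studied. Many applications instead have labels on a Riemannian manifold, scored by squared geodesic distance, and there the standard consistent surrogate is infinite-dimensional. Is this unavoidable? We show that it is whenever the label space contains a cut locus, and hence on every compact manifold. In the other direction, every smooth loss with a compact label space and unique, nondegenerate optimal predictions has a finite-dimensional convex surrogate with a linear excess risk bound, even if its rank is infinite. Together these results give an exact criterion for symmetric spaces and for manifolds whose curvature does not change sign. Finally, we determine the cost of finite dimension on the sphere $\mathbb S^d$. The best $k$-dimensional convex surrogate has worst-case excess risk $\Theta(k^{-1-1/d})$, and for $d\ge2$ every least-squares surrogate is polynomially worse.

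## 1 Introduction

Surrogate methods are a basic tool in structured prediction. One trains a model with outputs in $\mathbb R^k$ against a convex loss and decodes each output into a label. The surrogate is *consistent* if minimizing it also minimizes the original risk. The least $k$ for which this is possible is the convex calibration dimension of the loss [RA16], which is closely related to its convex elicitation complexity [FK21, FFW21].

Labels such as directions, rotations, subspaces and covariance matrices lie on manifolds. Their natural loss is squared geodesic distance, and the optimal prediction is the Fréchet mean. A common practice is to regress onto a finite embedding of the manifold and project back [ZBL+19], which generally targets a different point. The consistent method of [CRR16, RCMR18] instead regresses onto an infinite-dimensional embedding.

This gap motivates our main question: **when does geodesic regression have a consistent convex surrogate of finite dimension?** The standard upper bound is the rank of the loss [RAT13], which is infinite even on a small patch of a sphere. Finocchiaro and Frongillo [FF18] construct convex losses for scalar statistics of finitely many outcomes, but their result does not extend to vector-valued statistics or continuous labels. The lower bound method of [RA16, FFW21] does apply, but needs suitable hard distributions. We supply both the constructions and the hard distributions.

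**Contributions:**

- A proof that a cut locus rules out consistency in every finite dimension, with no symmetry or genericity assumption,
- A finite-dimensional convex surrogate for every smooth loss with unique, nondegenerate optimal predictions,
- A dimension bound of $O(dR\log 2R)$ for balls of radius $R$ in nonpositive curvature,
- Matching upper and lower bounds on the error of $k$-dimensional surrogates on spheres, and a separation from least squares.

## 2 Background and Problem Setup

We first describe the prediction problem and then the class of surrogates. All proofs are in the Appendix.

### 2.1 Manifold-Valued Prediction

Let $M$ be a smooth, connected, complete Riemannian manifold without boundary, with dimension $d\ge1$ and distance $d_M$. Predictions lie in $M$ and labels lie in $\mathcal Y\subseteq M$. Except in Theorem 2, the loss is $\ell(z,y)=d_M^2(z,y)$.

As usual, we condition on the input and work with a label distribution $P$. For a function $f$ and a signed measure $\theta$, write $f(\cdot,\theta)=\int f(\cdot,y)\,d\theta(y)$. The excess risk is
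$$\mathcal E(z,P)=\ell(z,P)-\inf_{z'}\ell(z',P).$$

A *cut point* of $x$ is a point beyond which a geodesic from $x$ stops being a shortest path. Every point of a compact manifold has one. *Hadamard manifolds*, which are simply connected and nonpositively curved, have none.

### 2.2 Convex Surrogates

A *surrogate of dimension $k$* consists of a nonempty convex set $C\subseteq\mathbb R^k$, a loss $S:C\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, and a decoder $\psi:C\to M$. We require no other regularity. A sequence $(u_n)$ is *minimizing for $P$* if $S(u_n,P)\to\inf_C S(\cdot,P)$. Define
$$\operatorname{err}(S,\psi)=\sup_P\ \sup_{(u_n)}\ \limsup_n\ \mathcal E(\psi(u_n),P),$$
where $P$ is finitely supported and $(u_n)$ is minimizing for $P$. The surrogate is consistent if its error is zero. Let $e_k(\mathcal Y)$ be the infimum of the error over surrogates of dimension $k$. Restricting to finite supports only strengthens our lower bounds. Our upper bounds hold for all Borel distributions.

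*Example.* If $\ell(z,y)=\langle a(z),\varphi(y)\rangle$ with $\varphi(y)\in\mathbb R^k$, then $\mathbb E\varphi(Y)$ determines every risk. So the *least-squares surrogate* $\|u-\varphi(y)\|^2$ is consistent [RAT13]. For finite metric label spaces, pseudo-Euclidean embeddings provide such factorizations [VRS22]. On a circle of radius $\rho$ in $\mathbb S^2$, however, points at angle $\alpha$ have loss $\arccos^2(\cos^2\rho+\sin^2\rho\cos\alpha)$. This is not a trigonometric polynomial, so no finite factorization exists.

We can now make our question precise: **for which $\mathcal Y$ is some finite-dimensional surrogate consistent, and how fast does $e_k(\mathcal Y)$ decay when none is?**

## 3 Lower Bounds for Label Spaces with a Cut Locus

**Roadmap.** We first show that many independent near-ties force a large dimension. We then show that any cut locus produces arbitrarily many of them.

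### 3.1 Near-Ties

The following is a quantitative form of the argument of [RA16, FFW21]. We need it to tolerate approximate ties, since those are what a general manifold gives us.

**Lemma 1.** *Let $P$ be a distribution with compact support in $\mathcal Y$, and let $z_1,\dots,z_N$ satisfy $\mathcal E(z_i,P)\le\eta$. Let $\theta_1,\dots,\theta_{k+2}$ be signed measures of total mass zero with $\sum_j|\theta_j|\le P$. If*
$$\max_i\Big|\sum_j\alpha_j\,\ell(z_i,\theta_j)\Big|\ge\beta\|\alpha\|_\infty\qquad\text{for all }\alpha\in\mathbb R^{k+2},$$
*then $e_k(\mathcal Y)\ge\beta-\eta$.*

### 3.2 The Cut Locus Obstruction

**Theorem 1.** *Suppose the interior of $\mathcal Y$ contains a point together with one of its cut points. Then $e_k(\mathcal Y)>0$ for every $k$. In particular, if $\mathcal Y=M$ is compact, no finite-dimensional convex surrogate is consistent.*

This covers spheres, tori, rotation groups, Stiefel manifolds and Grassmannians, under every smooth metric. The hard distributions can be taken arbitrarily close to a point mass, so a low-noise assumption does not help.

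The mechanism is that a label puts a concave crease in the risk along its cut locus. On the circle, it is known that such creases can cancel the convexity contributed by the other labels [HH15]. A general cut locus can be very irregular. Our main step is to show that repeated magnification always reduces its crease to a Euclidean norm on a subspace, just as at the antipode of a round sphere.

## 4 Consistent Surrogates for Unique Optimal Predictions

### 4.1 A General Construction

The next result is not specific to geodesic losses. Let $\mathcal Y$ be any compact metric space and let $\ell:M\times\mathcal Y\to[0,\infty)$ be continuous. We make three assumptions.

**Assumption 1** (Uniqueness). For every Borel distribution $P$, the risk $\ell(\cdot,P)$ has a unique minimizer $m(P)$. These minimizers lie in a compact set $A$.

**Assumption 2** (Smoothness). The first two derivatives of $\ell$ in $z$ are jointly continuous on $U\times\mathcal Y$ for some open $U\supseteq A$.

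**Assumption 3** (Nondegeneracy). The Hessian of $\ell(\cdot,P)$ at $m(P)$ is positive definite for every $P$.

The individual functions $\ell(\cdot,y)$ need not be convex in any sense.

**Theorem 2.** *Under Assumptions 1–3, there are a finite-dimensional, strongly convex surrogate and an $\varepsilon>0$ such that, for all $u\in C$ and all $P$,*
$$\mathcal E(\psi(u),P)\le\varepsilon^{-1}\Big(S(u,P)-\min_C S(\cdot,P)\Big).$$

The construction starts from an approximate factorization $\ell(z,y)\approx\langle a(z),\varphi(y)\rangle$. The surrogate variable is $u=(p,\xi)$. Here $p$ estimates $\mathbb E\varphi(Y)$, and $z=\psi(p,\xi)$ has local coordinates $\xi$ around the prediction suggested by $p$. We set
$$S(u,y)=\tfrac12\|p+\varepsilon a(z)-\varphi(y)\|^2+\varepsilon\,\ell(z,y).\tag{1}$$
The shift $\varepsilon a(z)$ is only a change of variables, so it does not move the optimal $z$. In the Hessian, however, it replaces the loss of the single label $y$ by the estimated risk $\langle a(z),p\rangle$, which is locally convex. An approximate factorization thus yields exact consistency.

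### 4.2 Bounding the Dimension

To obtain small dimensions, we show that one convex loss can carry out several rounds of adaptive measurement.

**Lemma 2.** *Let $\mathcal Y$ be a compact metric space. For $t=1,\dots,T$, let $q_t:\mathbb R^{k_1+\dots+k_{t-1}}\times\mathcal Y\to\mathbb R^{k_t}$ be continuous. Define $\mathbf p=(p_1,\dots,p_T)$ by*
$$p_t(P)=\mathbb E_P\,q_t(p_1(P),\dots,p_{t-1}(P),Y).$$
*For every $\eta>0$, there is a strongly convex surrogate loss of dimension $\sum_tk_t$ whose minimizer is within $\eta$ of $\mathbf p(P)$ for all $P$.*

**Theorem 3.** *Let $M$ be a Hadamard manifold whose curvature tensor and its covariant derivative have operator norms at most $1$. Let $\mathcal Y$ be a closed ball of radius $R\ge1$. There is a consistent surrogate of dimension $d\,(1+\lceil10R\log(128R^2)\rceil)$, and none of dimension less than $d$.*

After rescaling, this applies to positive definite matrices with the affine-invariant metric. Combining Theorems 1 and 2 gives an exact criterion.

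**Corollary 1.**

1. *Suppose $M$ is a symmetric space, or its sectional curvature does not change sign. Every compact $\mathcal Y\subseteq M$ has a consistent finite-dimensional surrogate if and only if $M$ has no cut points.*
2. *A closed spherical cap of radius $\rho\ne\pi/2$ has such a surrogate if and only if $\rho<\pi/2$.*

## 5 Spherical Label Spaces: Dimension and Error

When consistency is impossible, we would like to know how close one can get. We settle this for spheres.

**Theorem 4.** *For each $d\ge1$ there are constants $c_d,C_d>0$ such that, for all $k\ge1$,*
$$c_d\,k^{-1-1/d}\le e_k(\mathbb S^d)\le C_d\,k^{-1-1/d}.$$

The upper bound uses Lemma 2 to refine a partition of the sphere where $P$ has mass, in the style of Birman and Solomyak [BS67]. A fixed embedding cannot match it.

**Proposition 1.** *Let $d\ge2$. For every $\varphi:\mathbb S^d\to\mathbb R^k$ and every decoder, the surrogate $\|u-\varphi(y)\|^2$ on $\mathbb R^k$ has error at least $c_d/(k\log(k+1))$.*

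**Implications and Tradeoffs.** Reaching excess risk $\epsilon$ takes $\Theta(\epsilon^{-d/(d+1)})$ outputs with the best convex loss, and $\tilde\Omega(\epsilon^{-1})$ outputs with least squares. For directions in $\mathbb R^3$, the exponents are $2/3$ and $1$. These are statements about dimension. Our constructions use widely separated weights, and we do not claim that they are well conditioned.

## 6 Conclusion

A cut locus forces consistent convex surrogates for geodesic regression to be infinite-dimensional, while unique and nondegenerate means allow finite dimension regardless of rank. On spheres we found the optimal tradeoff between dimension and error. We leave open unbounded label sets in general Hadamard manifolds, general manifolds of mixed curvature without cut points, and sharp rates on other compact manifolds.

# Appendix

Appendix A collects notation. Appendices B, C and D prove the results of Sections 3, 4 and 5.

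## A Glossary

| Symbol | Definition |
|---|---|
| $M,\ d,\ d_M$ | prediction manifold, its dimension and its distance |
| $\mathcal Y$ | label space |
| $\ell,\ \mathcal E$ | target loss and excess risk |
| $m(P)$ | optimal prediction, when unique |
| $C,\ S,\ \psi$ | surrogate domain, loss and decoder |
| $e_k(\mathcal Y)$ | infimum of the error in dimension $k$ |
| $\exp_z,\ \log_z$ | exponential map at $z$ and its inverse |

## B Proofs for Label Spaces with a Cut Locus

We begin with the linear structure identified in [RA16, FFW21].

**Lemma 3.** *Fix a surrogate of dimension $k$ and a finitely supported $P$. There is a map $g:\operatorname{supp}P\to\mathbb R^k$ with the following property. If $\theta$ has total mass zero, $|\theta|\le P$ and $\int g\,d\theta=0$, then every minimizing sequence for $P$ is minimizing for $P+\theta$.*

*Proof.* Suppose the domains of finitely many proper convex functions share a relative interior point. Then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained [Roc70, Theorem 16.4]. Apply this at $0$ to the functions $P(y)S(\cdot,y)$, all with domain $C$. We obtain affine functions $b(\cdot,y)\le S(\cdot,y)$ such that $b(\cdot,P)$ is the constant $\inf_CS(\cdot,P)$. Let $g(y)$ be the gradient of $b(\cdot,y)$.

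For $P'=P+\theta$, the function $b(\cdot,P')$ is also constant. Since $0\le P'\le2P$,
$$0\le S(u,P')-b(u,P')\le2\big(S(u,P)-b(u,P)\big).$$
The right side tends to zero along every minimizing sequence for $P$. ∎

**Proof of Lemma 1.** First suppose $P$ is finitely supported. Fix a surrogate and a minimizing sequence $(u_n)$ for $P$. If $\ell(\psi(u_n),P)$ is unbounded, the error is infinite. Otherwise, pass to a subsequence along which $\ell(\psi(u_n),y)\to\lambda(y)$ for each $y\in\operatorname{supp}P$.

The conditions $\int g\,d\theta=0$ and $\int\lambda\,d\theta=0$ are $k+1$ linear equations. So they have a solution $\theta=\sum_j\alpha_j\theta_j$ with $\|\alpha\|_\infty=1$. Changing its sign if needed, we have $\ell(z_i,\theta)\le-\beta$ for some $i$. By Lemma 3, $(u_n)$ is minimizing for $P'=P+\theta$, while
$$\lim_n\ell(\psi(u_n),P')=\int\lambda\,dP\ge\ell(z_i,P)-\eta\ge\ell(z_i,P')+\beta-\eta.$$

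For general $P$, push all the measures forward by a Borel map from $\operatorname{supp}P$ to a finite subset that moves points by at most $\delta$. This preserves total masses and the domination $\sum_j|\theta_j|\le P$. Optimal predictions stay in a fixed bounded set, so $\beta$ and $\eta$ change by $O(\delta)$. Let $\delta\to0$. ∎

**Proof of Theorem 1.** The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus of $x$ [Bis77]. We may therefore fix interior points $x,y$ of $\mathcal Y$ that are joined by at least two. Let $\rho=d_M(x,y)$.

*Step 1: the first-order expansion.* Let $\Gamma\subset T_xM\times T_yM$ consist of the pairs $(v,w)$ of unit vectors pointing into a minimizing geodesic from its two ends. This set is compact and has at least two elements. Either coordinate determines the geodesic, so both coordinate projections are injective on $\Gamma$.

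Write $h_K$ for the support function of a set $K$, and let $H(a,b)=\ell(\exp_xa,\exp_yb)$. We claim that
$$H(a,b)=\rho^2-2\rho\,h_\Gamma(a,b)+o(\|a\|+\|b\|).\tag{2}$$
The midpoints of the minimizing geodesics form a compact set that avoids the cut loci of $x$ and $y$. Let $W$ be a small compact neighborhood of this set. For $(x',y')$ near $(x,y)$,
$$d_M(x',y')=\min_{z\in W}\big(d_M(x',z)+d_M(z,y')\big),$$
and the function being minimized is smooth. By Danskin's theorem, the directional derivative of the minimum is the least derivative among the minimizers $z$, which is $-h_\Gamma(a,b)$. The expansion is uniform in the direction because $d_M$ is Lipschitz. Squaring gives (2).

*Step 2: magnifying the crease.* Let $\mathcal B$ be the set of locally uniform limits of functions
$$\zeta\mapsto\frac{H(\zeta_n+s_n\zeta)-H(\zeta_n)}{s_n},\qquad\zeta_n\to0,\quad s_n\downarrow0.$$
If $f\in\mathcal B$, then $(f(\zeta+t\,\cdot)-f(\zeta))/t\in\mathcal B$ for all $\zeta$ and $t>0$. By a diagonal argument, $\mathcal B$ is closed under locally uniform limits.

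The directional derivative of $h_K$ at $\zeta$ is the support function of the face of $K$ exposed by $\zeta$. Starting from (2), we conclude that $-2\rho h_K\in\mathcal B$ for every $K$ obtained from $\operatorname{conv}\Gamma$ by repeatedly taking exposed faces. Among these sets, including $\operatorname{conv}\Gamma$ itself, choose $K$ of least positive dimension $m$.

Every relative boundary point of $K$ lies in a proper exposed face, which must be a single point. So it is an extreme point of $\operatorname{conv}\Gamma$ and lies in $\Gamma$. It follows that both coordinate projections are injective on the affine hull of $K$. Otherwise, a chord in a kernel direction would join two points of $\Gamma$ with a common coordinate.

The first projection of $K$ is thus an $m$-dimensional convex body whose relative boundary lies on the unit sphere. Such a body is a round ball. Therefore
$$K=\{(v_0+re,\ w_0+Be):e\in E,\ \|e\|\le1\},$$
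where $E\subseteq T_xM$ is a subspace of dimension $m$, $r>0$, and $B:E\to T_yM$ is linear and injective. Let $\Pi$ be the orthogonal projection onto $E$. Since $B^\top$ is onto, there is a linear map $\iota:E\to T_yM$ with $B^\top\iota c=-rc$. Then
$$h_K(a,\iota c)=\langle v_0,a\rangle+\langle w_0,\iota c\rangle+r\|\Pi a-c\|.\tag{3}$$

*Step 3: ties in the limit problem.* We construct a finite, compactly supported measure $Q$ on $E$, and minimizers $a_1,\dots,a_N\in E$ of
$$G(a)=\|a\|^2-\int\|\Pi a-c\|\,dQ(c),$$
such that the functions $\|a_i-\cdot\|$ span a space of dimension at least $k+m+3$ in $L^2(Q)$. Note that $G(a)=\|a-\Pi a\|^2+G(\Pi a)$, so it suffices to minimize over $E$.

If $m=1$, put unit masses at $c_j=j-(n+1)/2$ for $j=1,\dots,n$. They cut the line into $n+1$ intervals. On the $i$th one, for $i=0,\dots,n$, the function $G$ equals $(a-a_i)^2$ plus a constant, where $a_i=i-n/2$. By continuity the constants agree, so all the $a_i$ are minimizers. If $\sum_j\gamma_j|a_i-c_j|=0$ for every $i$, taking second differences in $i$ gives $\gamma_j+\gamma_{j+1}=0$ for $j<n$. So the span has dimension at least $n-1$, and we take $n$ large.

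If $m\ge2$, let $Q$ be the uniform distribution on the sphere of radius $1/8$ in $E$. Then $G$ is radial on $E$ and $G(0)=-1/8$. By Jensen's inequality, $G\le-1/4$ at radius $1/2$. So the minimizers include a sphere of positive radius. On coplanar great circles of the two spheres, $\|a-c\|$ has the form $\sqrt{\kappa_0-\kappa_1\cos\alpha}$ with $\kappa_1>0$, where $\alpha$ is the angle between $a$ and $c$. This is not a trigonometric polynomial, since its square has degree one. The kernel therefore has infinite rank, and we can choose finitely many $a_i$ as required.

In either case, choose $k+2$ linearly independent functions $f_j$ in the span that are orthogonal to all affine functions. Scale them so that $\sum_j|f_j|\le1$ on the support of $Q$, and set $\theta_j=f_jQ$. A combination of the $f_j$ that is orthogonal to every $\|a_i-\cdot\|$ is zero. So there is $\beta_0>0$ with
$$\max_i\Big|\sum_j\alpha_j\int\|a_i-c\|\,d\theta_j(c)\Big|\ge\beta_0\|\alpha\|_\infty\quad\text{for all }\alpha.\tag{4}$$

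*Step 4: back to the manifold.* Take $\zeta_n=(\zeta_n^x,\zeta_n^y)$ and $s_n$ that realize $-2\rho h_K\in\mathcal B$. Let $|Q|$ be the mass of $Q$, and define
$$z_n(a)=\exp_x(\zeta^x_n+s_na),\quad y_n(c)=\exp_y(\zeta^y_n+s_n\iota c),\quad t_n=\frac{s_n}{2\rho r},\quad\bar a=-\frac{|Q|}{2r}v_0,$$
$$P_n=(1-t_n|Q|)\,\delta_{z_n(\bar a)}+t_n\,(y_n)_\#Q,\qquad\theta_{n,j}=t_n\,(y_n)_\#\theta_j.$$
For large $n$, $P_n$ is a distribution on $\mathcal Y$ that dominates $\sum_j|\theta_{n,j}|$.

Uniformly for bounded $a$, we have $\ell(z_n(a),z_n(\bar a))=s_n^2(\|a-\bar a\|^2+o(1))$. The choice of $\bar a$ cancels the term of (3) that is linear in $a$. Hence
$$\ell(z_n(a),P_n)=\mathrm{const}_n+s_n^2\big(G(a)+o(1)\big).$$
Suppose a global minimizer of $\ell(\cdot,P_n)$ is at distance $\delta$ from $z_n(\bar a)$. Comparing the risks of these two points with the triangle inequality gives $(1-t_n|Q|)\delta^2\le O(t_n)\,\delta$. So $\delta=O(s_n)$, and the expansion applies at that minimizer. Thus $\mathcal E(z_n(a_i),P_n)=o(s_n^2)$.

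Since $\theta_j$ annihilates affine functions, (3) also gives
$$\ell(z_n(a_i),\theta_{n,j})=-s_n^2\Big(\int\|a_i-c\|\,d\theta_j(c)+o(1)\Big).$$
By (4) and Lemma 1, $e_k(\mathcal Y)\ge s_n^2(\beta_0-o(1))$. This is positive for large $n$. ∎

## C Proofs for Unique Optimal Predictions

Call a surrogate loss *regular* if its domain is compact, it is Borel in $y$ and $C^2$ in $u$, and, uniformly in $y$, it is strongly convex with bounded derivatives of orders $0$, $1$ and $2$. Write $u(P)$ for its minimizer. Every minimizing sequence converges to $u(P)$.

**Lemma 4.** *Let $S$ be regular on $C$, and let $D$ be compact and convex. Let $f(u,\xi,y)\ge0$ be Borel in $y$ and $C^2$ on $C\times D$. Suppose that, uniformly in all arguments, $f$ is strongly convex in $\xi$ and has bounded derivatives of orders $0$, $1$ and $2$. Then $S+\varepsilon f$ is regular for small $\varepsilon>0$. Its minimizer $(u_\varepsilon,\xi_\varepsilon)$ satisfies $\|u_\varepsilon-u(P)\|=O(\sqrt\varepsilon)$ uniformly in $P$, and $\xi_\varepsilon$ minimizes $f(u_\varepsilon,\cdot,P)$ over $D$.*

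*Proof.* Let $\mu$ be a common strong convexity constant, and let $B$ bound the Hessian of $f$. In a direction $(v,w)$, the second derivative of $S+\varepsilon f$ is at least
$$\mu\|v\|^2+\varepsilon\big(\mu\|w\|^2-2B\|v\|\|w\|-B\|v\|^2\big)\ge\tfrac\mu2\big(\|v\|^2+\varepsilon\|w\|^2\big)\tag{5}$$
once $\varepsilon(B+2B^2/\mu)\le\mu/2$. Moreover,
$$\tfrac\mu2\|u_\varepsilon-u(P)\|^2\le S(u_\varepsilon,P)-S(u(P),P)\le\varepsilon\sup f.$$
The last claim holds because $S$ does not depend on $\xi$. ∎

**Proof of Theorem 2.** The space of distributions on $\mathcal Y$ is compact in the Wasserstein metric. By Assumption 1, $m$ is continuous on it, and hence uniformly continuous.

Let $H_z(\xi,y)$ be the Hessian of $\xi\mapsto\ell(\exp_z\xi,y)$ on $T_zM$. By compactness and Assumptions 2–3, there are $r,\mu>0$ such that $U$ contains the closed $2r$-neighborhood of $A$ and, for all $P$,
$$H_z(\xi,P)\succeq3\mu I\qquad\text{whenever }d_M(z,m(P))\le r\text{ and }\|\xi\|\le r.\tag{6}$$

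*The approximate factorization.* Partition $\mathcal Y$ into Borel cells with representatives $y_1,\dots,y_N$. Let $\hat y$ be the representative of $y$, and let $\varphi(y)\in\mathbb R^N$ be the basis vector of its cell. Set $a(z)=(\ell(z,y_i))_i$, so that $\langle a(z),\varphi(y)\rangle=\ell(z,\hat y)$. For $p$ in the probability simplex $\Delta$, put $P_p=\sum_ip_i\delta_{y_i}$, and write $\bar\varphi=\mathbb E_P\varphi(Y)$. Take the cells so small that
$$d_M(m(P),m(P_{\bar\varphi}))\le r/2,\qquad\|H_z(\xi,y)-H_z(\xi,\hat y)\|\le\mu\tag{7}$$
for all $P$, all $y$, all $z$ within $r$ of $A$, and all $\|\xi\|\le r$.

*The decoder.* Extend $p\mapsto m(P_p)$ to $\mathbb R^N$ by projecting onto $\Delta$. Approximate this continuous map within $r/4$ by a smooth map $z_0:\mathbb R^N\to M$. As $\mathbb R^N$ is contractible, there are linear isometries $F(p):\mathbb R^d\to T_{z_0(p)}M$ depending smoothly on $p$. By continuity and (6), we can choose $\delta>0$ such that
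$$d_M(z_0(p),m(P_{p'}))\le r/2,\qquad\sum_ip_iH_{z_0(p)}(\xi,y_i)\succeq2\mu I\tag{8}$$
whenever $p'\in\Delta$, $\|p-p'\|\le\delta$ and $\|\xi\|\le r$. Define
$$C=\{(p,\xi):\operatorname{dist}(p,\Delta)\le\delta,\ \|\xi\|\le r\},\qquad\psi(p,\xi)=\exp_{z_0(p)}(F(p)\xi),$$
and let $S$ be given by (1) with $z=\psi(p,\xi)$.

*Convexity.* Expanding the square gives
$$S=\tfrac12\|p-\varphi(y)\|^2+\varepsilon f+\tfrac12\varepsilon^2\|a(z)\|^2,\qquad f=\langle p,a(z)\rangle+\ell(z,y)-\ell(z,\hat y).$$
By (7) and (8), $\nabla^2_\xi f\succeq\mu I$. As in (5), the Hessian of the first two terms is at least a constant times $\varepsilon I$ for small $\varepsilon$. The last term contributes $O(\varepsilon^2)$. So $S$ is strongly convex for small $\varepsilon$.

*Consistency.* We have
$$S(u,P)=\tfrac12\|p+\varepsilon a(z)-\bar\varphi\|^2+\varepsilon\,\mathcal E(z,P)+\mathrm{const}(P).$$
Take $\varepsilon$ so small that $\varepsilon\sup_A\|a\|\le\delta$, and let $p^*=\bar\varphi-\varepsilon a(m(P))$. By (7) and (8), $m(P)$ is within $r$ of $z_0(p^*)$. So $m(P)=\psi(p^*,\xi^*)$ for some $(p^*,\xi^*)\in C$. Both nonconstant terms vanish there. The constant is therefore the minimum, and the bound follows. ∎

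**Proof of Lemma 2.** We construct a regular loss by induction on $T$. For $T=1$, use $\|u-q_1(y)\|^2$ on a large ball.

For $T>1$, write $\mathbf p'=(p_1,\dots,p_{T-1})$. Choose $\eta'\le\eta/4$ such that, uniformly in $P$ and $y$, the query $q_T$ changes by at most $\eta/4$ when its first argument moves from $\mathbf p'(P)$ by at most $2\eta'$. Let $S$, with domain $C$, be a regular loss that has accuracy $\eta'$ for $\mathbf p'$.

Mollify $q_T$ in its first argument to get $\tilde q$ within $\eta/4$ of $q_T$ on $C\times\mathcal Y$. Apply Lemma 4 with $f=\|\xi-\tilde q(u,y)\|^2$ and a ball $D$ containing $\tilde q(C\times\mathcal Y)$. For small $\varepsilon$, we have $\|u_\varepsilon-\mathbf p'(P)\|\le2\eta'\le\eta/2$. Then $\xi_\varepsilon=\tilde q(u_\varepsilon,P)$ is within $\eta/2$ of $p_T(P)$. ∎

**Proof of Theorem 3.** Let $o$ be the center of $\mathcal Y$ and set $r=1/(64R)$. Identify all tangent spaces with $\mathbb R^d$ using a global orthonormal frame. By Hessian comparison,
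$$I\preceq\tfrac12\operatorname{Hess}_z\ell(z,y)\preceq(1+d_M(z,y))I.$$
So $m(P)$ is unique and $\mathcal E(z,P)\ge d_M^2(z,m(P))$. Also $m(P)\in\mathcal Y$, since projection onto a ball is 1-Lipschitz.

*Locating the mean.* Let $L=5R$ and $z_0=o$, and define
$$p_t=\mathbb E\log_{z_{t-1}}Y,\qquad z_t=\exp_{z_{t-1}}(p_t/L).$$
This is gradient descent on $\phi=\frac12\ell(\cdot,P)$. Suppose $\phi(z_{t-1})\le R^2/2$, as is true at $o$. Then $d_M(z_{t-1},o)\le2R$ and $\|p_t\|\le R$, so the Hessian of $\phi$ along the step is at most $3R+2\le L$. Hence $\phi$ decreases by at least $\|p_t\|^2/(2L)$. By strong convexity, this is at least $(\phi(z_{t-1})-\min\phi)/L$. Therefore
$$d_M^2(z_T,m(P))\le e^{-T/L}R^2\le(r/2)^2\qquad\text{for }T=\lceil10R\log(128R^2)\rceil.$$

Regard $z_T$ as a smooth function of $u=(p_1,\dots,p_T)\in\mathbb R^{dT}$. Compose it with a smooth map of $M$ into the ball of radius $R+1$ about $o$ that fixes the ball of radius $R+1/2$. Call the result $\bar z(u)$. By Lemma 2 and uniform continuity, there is a regular loss $S$ of dimension $dT$ such that $d_M(\bar z(u),m(P))\le r$ for all $u$ within a fixed positive distance of $u(P)$.

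*Making the answer exact.* For $\|\xi\|\le r$, let $\psi(u,\xi)=\exp_{\bar z(u)}\xi$ and $f=\ell(\psi(u,\xi),y)$. We show that $\nabla_\xi^2f\succeq I$.

For a unit vector $v$, let $\gamma(s,t)=\exp_{\bar z}(t(\xi+sv))$, $V=\partial_t\gamma$, $J=\partial_s\gamma$ and $W=D_sJ$. Primes denote $D_t$, and $\mathsf R$ is the curvature tensor. Differentiating the Jacobi equation $J''+\mathsf R(J,V)V=0$ in $s$ gives
$$W''+\mathsf R(W,V)V=-\mathsf R(J',V)J-3\mathsf R(J,V)J'-\mathsf R(J,J')V-(\nabla_V\mathsf R)(J,V)J-(\nabla_J\mathsf R)(J,V)V,$$
with $W(0)=W'(0)=0$. At $s=0$ and $t\in[0,1]$, we have $\|V\|=\|\xi\|\le1$, $\|J\|\le\sinh1$ and $\|J'\|\le\cosh1$. Thus $\|W''\|\le\|W\|+12\|\xi\|$, which gives $\|W(1)\|\le12(\cosh1-1)\|\xi\|\le8r$.

Nonpositive curvature gives $\|J(1)\|\ge1$. Also $\|\nabla\ell\|=2d_M(\psi,y)\le8R$. So
$$\partial_s^2f=\operatorname{Hess}\ell(J,J)+\langle\nabla\ell,W\rangle\ge2-64Rr=1.$$
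By Lemma 4, $S+\varepsilon f$ is regular for small $\varepsilon$, and its minimizer decodes to the best point within distance $r$ of $\bar z(u_\varepsilon)$. That point is $m(P)$. Since $\psi$ is continuous, the surrogate is consistent.

*The lower bound.* Let $P$ be uniform on the points $y_i^\pm=\exp_o(\pm e_i)$, so that $m(P)=o$. If $k<d$, Lemma 3 applies to some nonzero $\theta=\sum_i\alpha_i(\delta_{y_i^+}-\delta_{y_i^-})$. The gradient of $\ell(\cdot,P+\theta)$ at $o$ is $-4\alpha\ne0$. So $P$ and $P+\theta$ share a minimizing sequence but have different means, and the surrogate is inconsistent. ∎

**Proof of Corollary 1.** In both parts, necessity follows from Theorem 1.

For sufficiency in part 1, suppose there are no cut points. Then the exponential map is a diffeomorphism, so $M$ is simply connected. If the curvature is nonnegative, every geodesic is a line, and $M$ is flat by the splitting theorem. If $M$ is symmetric, the Jacobi equation has constant coefficients, so any positive sectional curvature would give a conjugate point. In every case $M$ is Hadamard, and Assumptions 1–3 hold.

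For part 2, let the cap have center $o$ and radius $\rho<\rho'<\pi/2$. A distribution supported in the open cap of radius $\rho'$ has a unique Fréchet mean $z$, which lies in that cap [Afs11]. This gives Assumptions 1 and 2. Nondegeneracy is also known [BF01], and we include the short argument. With $\alpha=d_M(z,Y)$, the first-order condition is
$$\mathbb E[(\alpha/\sin\alpha)\,Y]=\mathbb E[\alpha\cot\alpha]\,z.$$
Taking inner products with $o$ shows that $\mathbb E[\alpha\cot\alpha]>0$. The Hessian of the risk is at least $2\,\mathbb E[\alpha\cot\alpha]\,I$. ∎

## D Proofs for Spherical Label Spaces

Here $c$ and the constants implicit in $\lesssim$ are positive and depend only on $d$. Since $\ell(z,y)=(\pi-d_M(-z,y))^2$, the function $\ell(z,\cdot)$ is $2\pi$-Lipschitz and is smooth away from $-z$, with
$$\|\nabla_y^j\ell(z,y)\|\lesssim d_M(-z,y)^{1-j}\qquad(1\le j\le d+2).\tag{9}$$

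**Proof of Theorem 4, lower bound.** Choose $k+2$ points $w_j$ with pairwise distances at least $s=ck^{-1/d}\le1$. Put $h=s/\Lambda$ for a constant $\Lambda\ge4$ to be chosen.

Fix a bounded radial function $b$ on the unit ball of $\mathbb R^d$ that is orthogonal to all polynomials of degree at most $d+1$, but not to $\|x\|$. It exists because the spherical average of a polynomial is an even polynomial in $\|x\|$. Let $\theta_j=b(x/h)\,dx$ in normal coordinates at $w_j$. These measures have disjoint supports. After scaling $b$ by a constant, $\sum_j|\theta_j|$ is dominated by the uniform distribution, under which every prediction is optimal.

Take $z_i=-w_i$. In the coordinates at $w_i$, we have $\ell(z_i,\cdot)=\pi^2-2\pi\|x\|+\|x\|^2$. So $|\ell(z_i,\theta_i)|$ is a positive constant times $h^{d+1}$. For $j\ne i$, subtracting a Taylor polynomial of degree $d+1$ and using (9) gives
$$|\ell(z_i,\theta_j)|\lesssim h^{2d+2}\,d_M(w_i,w_j)^{-d-1}.$$
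There are $O(2^{ld})$ points $w_j$ within distance $2^ls$ of $w_i$. Summing over dyadic shells,
$$\sum_{j\ne i}|\ell(z_i,\theta_j)|\lesssim\Lambda^{-d-1}h^{d+1}.$$
For a large enough constant $\Lambda$, this is at most half the diagonal entry. Lemma 1 then applies with $\eta=0$ and $\beta\gtrsim h^{d+1}\gtrsim k^{-1-1/d}$. ∎

**Proof of Theorem 4, upper bound.** Fix an integer $J\ge1$. We construct a surrogate with dimension $O(2^{Jd})$ and error $O(2^{-J(d+1)})$. This suffices, since $e_k$ is nonincreasing and at most $\pi^2$.

*Cells.* Project the surface of a cube radially onto the sphere. Cutting each facet into $2^{jd}$ equal cubes gives the cells of level $j$. On such a cell $\sigma$, the function $\ell(z,\cdot)$ is approximated by a polynomial of degree at most $d+1$ in the facet coordinates, with uniform error
$$\epsilon_\sigma(z)\lesssim2^{-j}\big(1+2^j\operatorname{dist}(-z,\sigma)\big)^{-d-1}.$$
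To see this, use a constant when the distance is below $2^{-j}$, and Taylor's theorem with (9) otherwise. Summing over dyadic shells gives
$$\sum_{\sigma\text{ of level }j}\epsilon_\sigma(z)\lesssim2^{-j}.\tag{10}$$

Let $I=2Jd$, and let $\hat{\mathcal Y}$ be the disjoint union of the closed cells of level $J+I$. Fix a lift of each label to $\hat{\mathcal Y}$. This space is compact, and the indicator of every cell of level at most $J+I$ is continuous on it. From now on, $P$ ranges over the compact space of distributions on $\hat{\mathcal Y}$. Let $M_\sigma(P)$ be the vector of integrals over $\sigma$ of the monomials of degree at most $d+1$.

For $0\le i\le I$, set $\tau_i=2^{-Jd+i/2}$. For a cell of level $J+i$, define $\omega_\sigma(P)=(P(\sigma)-\tau_i)_+$, and call the cell *heavy* if $\omega_\sigma(P)>0$. There are fewer than $1/\tau_i$ heavy cells at that level. In particular, there are none at level $J+I$.

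*Measurements.* In round $0$, measure $M_\sigma(P)$ for every cell of level $J$. For $0\le i<I$, assign to the cells of level $J+i$ vectors $v_\sigma\in\mathbb R^{\lceil1/\tau_i\rceil}$, any $\lceil1/\tau_i\rceil$ of which are linearly independent. In round $i+1$, measure
$$\sum_{\sigma\text{ of level }J+i}\omega_\sigma(P)\ v_\sigma\otimes\big(M_{\sigma'}(P)\big)_{\sigma'\text{ a child of }\sigma}.\tag{11}$$
The total dimension is $O(2^{Jd}+\sum_i1/\tau_i)=O(2^{Jd})$.

We claim that the answers through round $i$ determine $\omega_\sigma$ at level $J+i$. This is clear for $i=0$. If it holds for $i$, then (11) determines the moments of all children of heavy cells, by linear independence. The remaining children have mass at most $\tau_i<\tau_{i+1}$, so their weights vanish. This proves the claim.

Thus each $\omega_\sigma$ is a continuous function on a compact space that is constant on the fibers of the earlier answers. So it is a continuous function of those answers, and Tietze's theorem extends it to all possible answer vectors. The measurements therefore have the form required by Lemma 2. Call them $\mathbf p(P)$.

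*Accuracy.* Start from level $J$ and split heavy cells until none remain. If $\mathbf p(P)=\mathbf p(P')$, the two distributions produce the same partition and have the same moments on each of its cells. A cell of this partition at level $J+i$ has mass at most $\tau_i$. By (10),
$$\sup_z|\ell(z,P)-\ell(z,P')|\lesssim\sum_{i=0}^I\tau_i\,2^{-J-i}\lesssim2^{-J(d+1)}.$$
By compactness, there is $\eta>0$ such that the same bound, with twice the constant, holds whenever $\|\mathbf p(P)-\mathbf p(P')\|\le\eta$.

Apply Lemma 2 with accuracy $\eta/3$. Decode $u$ by choosing $P'$ with $\mathbf p(P')$ closest to $u$ and returning a minimizer of $\ell(\cdot,P')$. Along any minimizing sequence for $P$, eventually $\|u-\mathbf p(P)\|\le\eta/2$, and so $\|\mathbf p(P')-\mathbf p(P)\|\le\eta$. The excess risk is then $O(2^{-J(d+1)})$. ∎

**Proof of Proposition 1.** We find two distributions that have the same $\mathbb E\varphi(Y)$ but no common good prediction.

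Choose $N=2(k+1)$ points $w_j$ with pairwise distances at least $cN^{-1/d}$. The vectors $\alpha$ with $\sum_j\alpha_j=0$ and $\sum_j\alpha_j\varphi(w_j)=0$ form a subspace of dimension at least $N/2$. The orthogonal projection onto it has a diagonal entry at least $1/2$, say the first. Its first column $\alpha$ then satisfies $\alpha_1\ge1/2$ and $\|\alpha\|_2\le1$.

For a small constant $c_1$, set
$$t=\frac{c_1}{\sqrt{N\log N}},\qquad\nu_\pm=t\sum_j(|\alpha_j|\pm\alpha_j)\,\delta_{w_j}.$$
These measures have the same mass $s\le t\sqrt N$ and the same integral of $\varphi$. Also $\nu_-(w_1)=0$ and $\nu_+(w_1)\ge t$. Since $d\ge2$, summing over dyadic shells gives $\sum_{j\ne1}d_M(w_j,w_1)^{-2}\lesssim N\log N$. By Cauchy–Schwarz,
$$\int\frac{d\nu_-(y)}{d_M(y,w_1)}\lesssim c_1.\tag{12}$$
Let $o=-w_1$, and define
$$x=\exp_o\Big(-\frac1{1-s}\int\log_oy\,d\nu_-(y)\Big),\qquad P_\pm=(1-s)\delta_x+\nu_\pm.$$
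The surrogate has the same minimizer under $P_+$ and $P_-$, so it makes the same prediction $z$ for both.

*Predictions far from $o$ are poor for $P_-$.* For $\|\xi\|\le\pi$ and $y\ne w_1$, let
$$D(\xi,y)=\ell(\exp_o\xi,y)-\ell(o,y)+2\langle\log_oy,\xi\rangle.$$
Then $|D(\xi,y)|\lesssim\|\xi\|^2/d_M(y,w_1)$. For $\|\xi\|\le d_M(y,w_1)/2$ this follows from (9) and symmetry of $\ell$. Otherwise it follows from the Lipschitz bound.

For small $c_1$ we have $\delta=d_M(x,o)\le1/16$, and then $D(\xi,x)\ge\|\xi\|^2/2$. Indeed, for $\|\xi\|\le1/2$ the Hessian along the geodesic is at least $2\cot1>1$. For larger $\xi$, the triangle inequality gives $D(\xi,x)\ge\|\xi\|^2-4\delta\|\xi\|$.

The linear terms average to zero under $P_-$. So by (12), for small $c_1$,
$$\mathcal E(z,P_-)\ge d_M^2(z,o)/4.$$

*Predictions close to $o$ are poor for $P_+$.* Suppose $d_M(z,o)\le t/2$. Let $z^\pm$ be the two points at distance $t$ from $z$ on a great circle through $z$ and $o$. Since the curvature is nonnegative, for every $y$,
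$$\ell(z^+,y)+\ell(z^-,y)-2\ell(z,y)\le2t^2.$$
For $y=w_1$, the left side equals $2t^2-4\pi(t-d_M(z,o))\le2t^2-2\pi t$. Its average under $P_+$ is therefore at most $2t^2-2\pi t^2\le-4t^2$. Hence $\mathcal E(z,P_+)\ge2t^2$.

Every prediction thus has excess risk at least $t^2/16$ under one of the two distributions, which proves the claim. ∎
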